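\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}

\title{A Short Proof of the Sample Complexity Theorem for\\ Lipschitz Operators under Gaussian Measures}
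\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adcock, Griebel and Maier determined the smallest worst-case error with which Lipschitz operators in a Gaussian Sobolev unit ball can be recovered from \(m\) adaptive, Hilbert-valued linear samples. Their proof builds Riesz bases of capped Hermite polynomials and then applies several theorems on Gelfand and Kolmogorov widths. In this paper, we prove the same theorem by a dimension count. The main observation is that the error of any method yields a norm inequality on a subspace of codimension at most \(m\) of the cylindrical functionals, and that both the inequality and the codimension bound survive taking the closure. The argument starts from the definition of the Sobolev space and uses no result on widths. We also give elementary proofs of the resulting convergence rates, including the curse of sample complexity.
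\end{abstract}

\noindent\textbf{Keywords:} Operator learning; Sample complexity; Adaptive widths; Gaussian Sobolev spaces.

\section{Introduction}

We revisit the optimal recovery of Lipschitz operators between Hilbert spaces, with the error measured in the mean square under a Gaussian measure. Section~\ref{sec:lit} describes the theorem in question, its existing proof and the classical ideas on which we draw. Section~\ref{sec:contrib} explains what is simplified, Section~\ref{sec:limits} delimits the scope, and Section~\ref{sec:notation} fixes notation.

\subsection{Motivation and literature review}\label{sec:lit}

\subsubsection{Sample complexity of Lipschitz operators}

\citet{KLM} showed that learning Lipschitz operators from point samples can require exponentially many data. For general adaptive linear samples, \citet[Thm.~4.4]{AGM} computed the optimal error exactly over the Lipschitz operators in a Gaussian Sobolev unit ball. They deduced that this error never decays algebraically. Rates for noisy point samples were later studied by \citet{AMP} and \citet{Liu}.

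The difficult half of the exact formula is the lower bound. Its natural extremizers are Hermite polynomials. These are in general not Lipschitz, and the sampling operator need not even be defined on them. \citet[Lems.~4.9--4.12]{AGM} therefore cap the polynomials, prove that the capped versions are Lipschitz, converge in the Sobolev norm and form a Riesz basis, and use the dual basis to transfer each recovery method to \(\bbR^N\). Following \citet{ADM}, they then pass from an adaptive width to a Gelfand width, dualize it to a Kolmogorov width, apply the Pietsch--Stesin formula for weighted \(\ell^p\)-balls, and let \(p \downarrow 2\). The subsequent work of \citet[App.~B]{AGM2} adapts this approach to higher regularity by means of damped Hermite polynomials. We know of no other proof of the theorem.

\subsubsection{Classical arguments}

Lower bounds for adaptive methods are commonly obtained from two inputs \(\pm F\) whose samples all vanish. This idea goes back to \citet{Bak} and \citet{GM}; see \citet[Ch.~4]{NW} and \citet[Sec.~9]{KU}. Intersecting a subspace of codimension \(m\) with one of dimension \(m+1\) is the argument behind the min--max principle and the widths of ellipsoids \citep[Ch.~IV]{Pin}. It is also familiar from spectral theory that min--max values may be computed on a form core \citep[Sec.~4.5]{Dav}. We claim none of these ideas. Our point is that together they settle the Lipschitz, Hilbert-valued problem directly, and we carry out each step in full.

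\subsection{Contributions}\label{sec:contrib}

Let \(u_{\pi(1)} \geq u_{\pi(2)} \geq \cdots\) be the ordered Hermite weights of the Gaussian Sobolev space, see~\eqref{eq:weights}. Let \(\Theta_m(\cK)\) be the smallest worst-case error on a class \(\cK\) from \(m\) adaptive linear samples.

\medskip\noindent\textit{1.} Sections~\ref{sec:sobolev} and~\ref{sec:widths} contain a complete proof of the main theorem of \citet{AGM}, which reads informally as follows.

\begin{result}[The adaptive \(m\)-width (Theorem~\ref{thm:main})]\label{res:main}
If \(\cK\) is the Sobolev unit ball or the set of Lipschitz operators in it, then \(\Theta_m(\cK) = u_{\pi(m+1)}\) for every \(m \in \bbN\).
\end{result}

The lower bound rests on the fact that the Sobolev space is \emph{defined} by closing a space of Lipschitz functionals, the cylindrical ones. A method with error \(r\) forces \(\nm{f}_{L^2} \leq r\nm{f}_W\) on a subspace of codimension at most \(m\) of these. The closure of that subspace contains a nonzero combination of the first \(m+1\) Hermite polynomials, and so \(r \geq u_{\pi(m+1)}\).

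This replaces the Riesz and dual bases, the reduction to \(\bbR^N\), the four auxiliary results on widths and the attendant limits in the constants. The two facts about the Sobolev space that we need are proved in Section~\ref{sec:sobolev}. Apart from basic analysis, the only result we quote is that the Hermite polynomials form an orthonormal basis.

\medskip\noindent\textit{2.} In Section~\ref{sec:rates}, we reprove the decay estimates which turn Result~\ref{res:main} into convergence rates.

\begin{result}[Convergence rates (Theorems~\ref{thm:lower} and~\ref{thm:upper})]
The weights \(u_{\pi(m+1)}\) decay more slowly than every power of \(m\). For double exponential spectral decay, they are eventually at most \(\exp(-\log(m)^{1/(1+\delta)})\) for each \(\delta > 0\).
\end{result}

Here, counting the points of a box replaces the cited size bounds for total degree index sets. For algebraic spectral decay, a generating function gives the exact order.

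\subsection{Limitations and future work}\label{sec:limits}

The main theorem is due to \citet{AGM}; our contribution is its proof. As in their work, the operators are normalized in the Sobolev norm. The closure argument depends on this, and it does not give the exact width of a class with a prescribed Lipschitz constant. Moreover, the optimal method samples Hermite coefficients. For algorithms that use point values, see \citet{AGM2} and \citet{Liu}.

\subsection{Basic notation}\label{sec:notation}

Throughout, \(\cX\) and \(\cY \neq \{0\}\) are real separable Hilbert spaces with \(\dim(\cX) = \infty\), and \(\mu\) is a centered, nondegenerate Gaussian measure on \(\cX\). Its covariance operator has an orthonormal eigenbasis \((\phi_i)_{i \geq 1}\) with summable eigenvalues \(\lambda_i > 0\). Under \(\mu\), the coordinates \(\xi_i(X) := \lambda_i^{-1/2}\langle X, \phi_i\rangle_{\cX}\) are independent standard normal variables. We write \(\nm{\cdot}_{L^2}\) for the norms of both \(L^2_\mu(\cX;\cY)\) and \(L^2_\mu(\cX) := L^2_\mu(\cX;\bbR)\). For \(Y \in \cY\) and \(f \colon \cX \to \bbR\), the operator \(X \mapsto f(X)Y\) is denoted by \(Yf\).

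\section{Gaussian Sobolev operators}\label{sec:sobolev}

We recall the Hermite expansion in Section~\ref{sec:prelim}. In Section~\ref{sec:space}, we define the Sobolev space and prove two standard facts about it.

\subsection{Preliminaries}\label{sec:prelim}

Let \(\varrho\) be the standard normal density. The normalized Hermite polynomials \(H_n\) are defined by \(H_n\varrho = (-1)^n\varrho^{(n)}/\sqrt{n!}\), so that
\begin{equation}\label{eq:rodrigues}
(H_n\varrho)' = -\sqrt{n+1}\,H_{n+1}\varrho, \qquad n \in \bbN_0.
\end{equation}
Let \(\Gamma\) be the set of finitely supported sequences in \(\bbN_0\), with unit vectors \(e_i\). The products \(H_\gamma := \prod_i H_{\gamma_i}(\xi_i)\), \(\gamma \in \Gamma\), form an orthonormal basis of \(L^2_\mu(\cX)\) \citep[Thm.~9.7]{DaP}. Applying this in each coordinate of \(\cY\) gives, for \(F \in L^2_\mu(\cX;\cY)\), Parseval's identity
\[
\nm{F}_{L^2}^2 = \sum_{\gamma \in \Gamma}\nm{\widehat F(\gamma)}_{\cY}^2,
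\qquad \widehat F(\gamma) := \int_{\cX} F H_\gamma \D\mu.
\]
For finite \(S \subset \Gamma\), we put \(F_S := \sum_{\gamma \in S}\widehat F(\gamma)H_\gamma\).

Fix a bounded sequence \(b = (b_i)_{i \geq 1}\) of positive numbers such that the weighted eigenvalues \(\lambda_{b,i} := \lambda_i/b_i^2\) are nonincreasing and tend to zero. Set
\begin{equation}\label{eq:weights}
a_i := 1/\lambda_{b,i}, \qquad a\cdot\gamma := \sum_i a_i\gamma_i, \qquad u_\gamma := (1 + a\cdot\gamma)^{-1/2}.
\end{equation}
Since \(a_i \to \infty\), each set \(\{\gamma : a\cdot\gamma \leq t\}\) is finite. Hence there is a bijection \(\pi \colon \bbN \to \Gamma\) with \(u_{\pi(1)} \geq u_{\pi(2)} \geq \cdots\).

\subsection{The space \(W^{1,2}_{\mu,b}(\cX;\cY)\)}\label{sec:space}

Let \(\cC\) be the vector space of \emph{cylindrical functionals} \(\omega(\ell_1(\cdot), \dots, \ell_n(\cdot))\), where \(n \in \bbN\), \(\ell_j \in \cX^*\), and \(\omega \in C^1(\bbR^n)\) is bounded with bounded gradient. Let \(\cC(\cY) := \spn\{Yf : Y \in \cY,\ f \in \cC\}\). All these mappings are bounded and Lipschitz. For \(F \in \cC(\cY)\), let \(D_iF\) be its derivative in the direction \(b_i\phi_i\). As \(b\) is bounded, \(DF := (D_iF)_{i \geq 1}\) lies in \(L^2_\mu(\cX;\ell^2(\bbN;\cY))\).

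\begin{definition}[Gaussian Sobolev space]\label{def:W}
The space \(W^{1,2}_{\mu,b}(\cX;\cY) \subset L^2_\mu(\cX;\cY)\) is the domain of the closure of \(D\), normed by
\[
\nm{F}_W^2 := \nm{F}_{L^2}^2 + \sum_{i=1}^\infty\nm{D_iF}_{L^2}^2.
\]
We abbreviate the scalar space \(W^{1,2}_{\mu,b}(\cX;\bbR)\) by \(W\).
\end{definition}

This is Definition~2.2 of \citet{AGM}, with their Hilbert--Schmidt norm written out in the orthonormal basis \((b_i\phi_i)\) of their space \(\cX_b\). By construction, \(\cC\) is dense in \(W\). The next lemma justifies the definition; its proof is the usual Gaussian integration by parts \citep[cf.][Ch.~10]{DaP}.

\begin{lemma}[The Sobolev norm]\label{lem:norm}
The operator \(D\) is closable, and
\begin{equation}\label{eq:norm}
\nm{F}_W^2 = \sum_{\gamma \in \Gamma}u_\gamma^{-2}\nm{\widehat F(\gamma)}_{\cY}^2, \qquad \forall F \in W^{1,2}_{\mu,b}(\cX;\cY).
\end{equation}
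\end{lemma}

\begin{proof}
Let \(F \in \cC(\cY)\). With all other coordinates fixed, \(F\) is a bounded \(C^1\)-function of \(\xi_i\) with bounded derivative \(a_i^{-1/2}D_iF\). Integrating by parts in \(\xi_i\) with~\eqref{eq:rodrigues}, and then integrating over the other coordinates, we get
\[
\widehat{D_iF}(\gamma) = \sqrt{a_i(\gamma_i+1)}\;\widehat F(\gamma+e_i), \qquad i \in \bbN,\ \gamma \in \Gamma.
\]
Hermite coefficients are continuous on \(L^2\), so this identity holds for every pair in the closure of the graph of \(D\). The first component of such a pair thus determines the second, that is, \(D\) is closable. Parseval's identity now gives \(\nm{D_iF}_{L^2}^2 = \sum_\gamma a_i\gamma_i\nm{\widehat F(\gamma)}_{\cY}^2\) on the whole domain. Summing over \(i\) and adding \(\nm{F}_{L^2}^2\) yields~\eqref{eq:norm}.
\end{proof}

\begin{lemma}[Polynomials are Sobolev]\label{lem:poly}
We have \(YH_\gamma \in W^{1,2}_{\mu,b}(\cX;\cY)\) for all \(\gamma \in \Gamma\) and \(Y \in \cY\).
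\end{lemma}

\begin{proof}
Write \(H_\gamma = q(\xi_1, \dots, \xi_d)\) with a polynomial \(q\), and put \(q_n(x) := q(n\sin(x_1/n), \dots, n\sin(x_d/n))\). Then \(F_n := Yq_n(\xi_1, \dots, \xi_d) \in \cC(\cY)\), and \((q_n, \nabla q_n) \to (q, \nabla q)\) pointwise. Since \(|n\sin(t/n)| \leq |t|\) and \(|\cos(t/n)| \leq 1\), a single polynomial dominates all \(|q_n|\) and \(|\nabla q_n|\). By dominated convergence, \(F_n \to YH_\gamma\) in \(L^2\) and \(DF_n\) converges in \(L^2\).
\end{proof}

The two classes of interest are
\[
B := \{F \in W^{1,2}_{\mu,b}(\cX;\cY) : \nm{F}_W \leq 1\},
\qquad B^{\Lip} := \{F \in B : F \text{ is Lipschitz}\}.
\]
When \(\dim(\cY) = \infty\), \citet{AGM} also assume \(b \in \ell^2(\bbN)\), so that \emph{every} Lipschitz operator is Sobolev. Our proof needs neither this assumption nor this inclusion. For completeness, the inclusion is proved in Appendix~\ref{app:lip}.

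\section{Optimal sampling and adaptive \(m\)-widths}\label{sec:widths}

We now recall the sampling model of \citet[Defs.~4.1--4.3]{AGM}, state their theorem and prove it.

\subsection{Adaptive sampling operators}

Let \(\cV\) and \(\mathcal Z\) be normed spaces. We call \(\cL \colon \cV \to \mathcal Z^m\) \emph{adaptive} if the entries of \(\cL(F) = (z_1, \dots, z_m)\) are computed successively as
\[
z_i = \cL_i(F; z_1, \dots, z_{i-1}), \qquad i = 1, \dots, m,
\]
where each \(\cL_i \colon \cV \times \mathcal Z^{i-1} \to \mathcal Z\) is bounded and linear in its first argument.

\begin{definition}[Hilbert-valued adaptive sampling operator]\label{def:sampling}
Let \(\cV\) be a subspace of \(L^2_\mu(\cX;\cY)\) with a norm of its own. An adaptive mapping \(\cL \colon \cV \to \cY^m\) is an \emph{adaptive sampling operator} if there are \(Y, \widetilde Y \in \cY\setminus\{0\}\), a normed space \(\widetilde\cV \subset L^2_\mu(\cX)\) and an adaptive mapping \(\widetilde\cL \colon \widetilde\cV \to \bbR^m\) such that, for all \(f \in L^2_\mu(\cX)\),
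\begin{equation}\label{eq:compat}
Yf \in \cV \quad\Longrightarrow\quad f \in \widetilde\cV \ \text{ and } \ \cL(Yf) = \widetilde Y\,\widetilde\cL(f).
\end{equation}
Here \(\widetilde Yz := (z_1\widetilde Y, \dots, z_m\widetilde Y)\) for \(z \in \bbR^m\).
\end{definition}

\subsection{Adaptive \(m\)-widths and main result}

\begin{definition}[Adaptive \(m\)-width]
For \(\cK \subset \cV\), let
\[
\Theta_m(\cK;\cV) := \inf_{\cL,\cT}\ \sup_{F \in \cK}\nm{F - \cT(\cL(F))}_{L^2},
\]
where \(\cL \colon \cV \to \cY^m\) ranges over the adaptive sampling operators and \(\cT \colon \cY^m \to L^2_\mu(\cX;\cY)\) over all mappings.
\end{definition}

\begin{theorem}[{\citealp[Thm.~4.4]{AGM}}]\label{thm:main}
Let \(\cK \in \{B, B^{\Lip}\}\), let \(\cV \supset \cK\) be a subspace of \(L^2_\mu(\cX;\cY)\) with an arbitrary norm, and let \(m \in \bbN\). Then
\begin{equation}\label{eq:lower}
\Theta_m(\cK;\cV) \geq u_{\pi(m+1)}.
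\end{equation}
If the inclusion \(\cV \subset L^2_\mu(\cX;\cY)\) is continuous, then also
\begin{equation}\label{eq:upper}
\Theta_m(\cK;\cV)
\leq \inf_{|S| \leq m}\ \sup_{F \in \cK}\nm{F - F_S}_{L^2}
\leq \sup_{F \in \cK}\nm{F - F_{\{\pi(1), \dots, \pi(m)\}}}_{L^2}
\leq u_{\pi(m+1)},
\end{equation}
and hence equality holds throughout.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Lower bound}

\begin{proof}[Proof of~\eqref{eq:lower}]
Let \((\cL,\cT)\) have worst-case error \(r < \infty\) on \(\cK\), and take \(Y\) and \(\widetilde\cL\) from Definition~\ref{def:sampling}. For nonzero \(f \in \cC\), the operator \(F := Yf/\nm{Yf}_W\) is Lipschitz, so \(\pm F \in \cK \subset \cV\). Thus~\eqref{eq:compat} applies to every \(f \in \cC\), and
\[
N := \{f \in \cC : \widetilde\cL_i(f; 0, \dots, 0) = 0 \text{ for } i = 1, \dots, m\}
\]
is a subspace of \(\cC\) defined by \(m\) linear equations. Write \(\cC = N + E\) with \(\dim(E) \leq m\).

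Induction on \(i\) shows that \(\widetilde\cL\) vanishes on \(N\). For nonzero \(f \in N\) and \(F\) as above, we therefore have \(\cL(\pm F) = 0\), and
\[
2\nm{F}_{L^2} \leq \nm{F - \cT(0)}_{L^2} + \nm{-F - \cT(0)}_{L^2} \leq 2r.
\]
In other words, every \(f \in N\) satisfies
\begin{equation}\label{eq:key}
\nm{f}_{L^2} \leq r\nm{f}_W.
\end{equation}

Both sides of~\eqref{eq:key} are continuous on \(W\), so the inequality extends to the closure \(\overline N\) of \(N\) in \(W\). The space \(\overline N + E\) is closed, being the sum of a closed and a finite-dimensional subspace. It contains the dense subspace \(\cC\), so it equals \(W\). Hence \(\overline N\) has codimension at most \(m\) in \(W\).

By Lemma~\ref{lem:poly}, \(\spn\{H_{\pi(1)}, \dots, H_{\pi(m+1)}\}\) is an \((m+1)\)-dimensional subspace of \(W\). It must therefore contain some nonzero \(p \in \overline N\). By~\eqref{eq:norm} and~\eqref{eq:key},
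\[
u_{\pi(m+1)}\nm{p}_W \leq \nm{p}_{L^2} \leq r\nm{p}_W,
\]
and so \(r \geq u_{\pi(m+1)}\).
\end{proof}

\subsubsection{Upper bound}

\begin{proof}[Proof of~\eqref{eq:upper}]
For \(S \subset \Gamma\) with \(|S| \leq m\), let \(\cL(F) \in \cY^m\) list the coefficients \(\widehat F(\gamma)\), \(\gamma \in S\), padded with zeros. This linear mapping is bounded on \(L^2_\mu(\cX;\cY)\), hence on \(\cV\). It satisfies~\eqref{eq:compat} with any \(\widetilde Y = Y \neq 0\), with \(\widetilde\cV = L^2_\mu(\cX)\), and with \(\widetilde\cL\) the same list of scalar coefficients. Since \(F_S\) is a function of \(\cL(F)\), the first inequality follows. The second is trivial. The third follows from~\eqref{eq:norm}, because
\[
\nm{F - F_{\{\pi(1), \dots, \pi(m)\}}}_{L^2}^2 = \sum_{j > m}\nm{\widehat F(\pi(j))}_{\cY}^2 \leq u_{\pi(m+1)}^2\nm{F}_W^2. \qedhere
\]
\end{proof}

\subsection{Discussion}

The polynomial \(p\) in the lower bound is never sampled. Only the inequality~\eqref{eq:key} is passed to the closure, and it no longer involves \(\cL\) or \(\cT\). This is why \(p\) need not be Lipschitz or belong to \(\cV\), and why the samples need not be continuous in the Sobolev norm.

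The proof uses only that \(B \cap \cC(\cY) \subset \cK \subset B\). It therefore also covers the bounded Lipschitz operators in \(B\), with \(\cV\) the space of bounded continuous operators. This is the variant of the lower bound which \citet[Sec.~4.4]{AGM} apply to point samples.

Finally, condition~\eqref{eq:compat} can be dropped if \(k := \dim(\cY) < \infty\). In that case, the equations \(\cL_i(F;0,\dots,0) = 0\) define a subspace of codimension at most \(mk\) in \(\cC(\cY)\). Its closure contains a nonzero element of the \((m+1)k\)-dimensional space \(\{\sum_{j \leq m+1}Y_jH_{\pi(j)} : Y_j \in \cY\}\), and the rest of the proof is unchanged. If \(\dim(\cY) = \infty\), some condition is necessary, since a unitary mapping \(L^2_\mu(\cX;\cY) \to \cY\) encodes \(F\) in one sample.

\section{Convergence rates}\label{sec:rates}

It remains to estimate \(u_{\pi(m+1)}\). By Theorem~\ref{thm:main} with \(\cV = L^2_\mu(\cX;\cY)\), this number is both the adaptive \(m\)-width and the smallest worst-case error of a Hermite projection with \(m\) terms. The two theorems below contain Theorems~3.5 and~3.6 of \citet{AGM}, with their constants.

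\subsection{Relation to lattice point counts}

Put \(\Lambda(t) := \{\gamma \in \Gamma : a\cdot\gamma \leq t\}\) and \(t_m := a\cdot\pi(m+1)\) for \(m \in \bbN\). Then \(0 < t_m \to \infty\), and the definition of \(\pi\) gives
\begin{equation}\label{eq:count}
u_{\pi(m+1)} = (1+t_m)^{-1/2}, \qquad |\Lambda(t)| > m \iff t \geq t_m.
\end{equation}

\subsection{Lower bound}

\begin{theorem}[No algebraic decay]\label{thm:lower}
Let \(p \in \bbN\) and \(c_p := \prod_{i=1}^p(\lambda_{b,i}/i)\). Then
\[
u_{\pi(m+1)} \geq \tfrac12(c_p/m)^{1/(2p)}, \qquad \forall m \geq c_p.
\]
\end{theorem}

\begin{proof}
The set \(\Lambda(t)\) contains the box of all \(\gamma\) with \(\gamma_i \leq t/(pa_i)\) for \(i \leq p\) and \(\gamma_i = 0\) for \(i > p\). This box has more than \(\prod_{i \leq p}t/(pa_i)\) elements. Choosing \(t\) so that the product equals \(m\), we obtain from~\eqref{eq:count} that
\begin{equation}\label{eq:inner}
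t_m \leq p\,(m\,a_1\cdots a_p)^{1/p}, \qquad \forall m, p \in \bbN.
\end{equation}
Since \(p^p \leq e^pp!\), it follows for \(m \geq c_p\) that \(1 + t_m \leq 1 + e(m/c_p)^{1/p} \leq 4(m/c_p)^{1/p}\).
\end{proof}

\subsection{Upper bounds}

\begin{theorem}[Three spectral decays]\label{thm:upper}
Let \(\alpha, \beta, \delta, \eta > 0\). The following bounds hold for all \(m\) beyond a threshold which depends only on the parameters appearing in the respective case.
\begin{itemize}
\item[(a)] If \(\lambda_{b,i} = i^{-\alpha}\), then \(u_{\pi(m+1)}\) lies between two positive multiples, depending only on \(\alpha\), of \(\log(m)^{-(\alpha+1)/2}\). In particular, \(u_{\pi(m+1)} \leq \eta\log(m)^{-1/(2(1/\alpha+\delta))}\).
\item[(b)] If \(\lambda_{b,i} = e^{-\alpha i^\beta}\), then
\[
u_{\pi(m+1)} \leq \exp\Big(-\tfrac12\,\alpha^{\frac{1}{\beta+1}}\Big(\tfrac{\beta+1}{\beta+\delta}\log m\Big)^{\frac{\beta}{\beta+1}}\Big).
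\]
\item[(c)] If \(\lambda_{b,i} = e^{-e^{\alpha i}}\), then \(u_{\pi(m+1)} \leq \exp(-\eta\log(m)^{1/(1+\delta)})\).
\end{itemize}
\end{theorem}

\begin{proof}
Write \(t = t_m\) and \(T = \log t\). By~\eqref{eq:count}, we have \(m < |\Lambda(t)|\) and \(u_{\pi(m+1)} \leq t^{-1/2} = e^{-T/2}\).

\emph{Case (a).} For every \(\theta > 0\),
\[
|\Lambda(t)| \leq \sum_{\gamma \in \Gamma}e^{\theta(t - a\cdot\gamma)} = e^{\theta t}\prod_{i=1}^\infty(1 - e^{-\theta i^\alpha})^{-1}.
\]
The function \(-\log(1 - e^{-x^\alpha})\) is decreasing on \((0,\infty)\) and has a finite integral \(I_\alpha\). Hence \(\log m \leq \theta t + I_\alpha\theta^{-1/\alpha}\). The choice \(\theta = t^{-\alpha/(\alpha+1)}\) gives \(\log m \leq (1+I_\alpha)t^{1/(\alpha+1)}\). Conversely, \eqref{eq:inner} with \(p = \lceil\log m\rceil\) gives \(t \leq e\lceil\log m\rceil^{\alpha+1}\). This proves the first claim. The second follows because \(1/(1/\alpha+\delta) < \alpha+1\).

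For the other two cases, we enclose \(\Lambda(t)\) in the box \(\{\gamma : \gamma_i \leq t/a_i \text{ for all } i\}\), which yields
\begin{equation}\label{eq:outer}
\log m \leq \sum_{i \,:\, a_i \leq t}\log(2t/a_i).
\end{equation}

\emph{Case (b).} The sum in~\eqref{eq:outer} runs over \(i \leq d := (T/\alpha)^{1/\beta}\). For large \(m\), comparison with the integral of a positive decreasing function gives
\[
\log m \leq \int_0^d(\log 2 + T - \alpha x^\beta)\D x
= d\Big(\log 2 + \frac{\beta T}{\beta+1}\Big)
\leq \frac{\beta+\delta}{\beta+1}\,\alpha^{-1/\beta}\,T^{1+1/\beta}.
\]
Solving for \(T\) proves the claim.

\emph{Case (c).} For large \(m\), the sum in~\eqref{eq:outer} has at most \(\alpha^{-1}\log T\) terms. Each is at most \(T\), since \(a_i > 2\). Thus eventually \(\log m \leq \alpha^{-1}T\log T \leq (T/(2\eta))^{1+\delta}\), and we again solve for \(T\).
\end{proof}

\subsection{Discussion}

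Since \(p\) is arbitrary, Theorems~\ref{thm:main} and~\ref{thm:lower} show that \(m^c\,\Theta_m(\cK;\cV) \to \infty\) for every \(c > 0\), whatever the spectrum. This is the curse of sample complexity.

In case (a), \citet{AGM} prove the second bound and do not obtain a matching lower bound. The generating function estimate which gives the exact order is known as Rankin's trick. \citet[Sec.~4.1]{Liu} applies it to closely related Hermite index sets and finds the same exponent for scalar regression from random point samples. For \(\alpha > 1\), the upper bound in (a) also follows from his count.

\section{Conclusions}

The exact formula for the adaptive \(m\)-width follows from the Hermite expansion of the Sobolev norm, a pair of operators with vanishing samples, and the fact that a subspace of codimension \(m\) in a dense subspace has a closure of codimension at most \(m\). The proof also explains why the Lipschitz class is exactly as hard to learn as the full Sobolev ball: the cylindrical operators used to define the space already force the full error.

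\appendix

\section{Sobolev regularity of Lipschitz operators}\label{app:lip}

The following result \citep[Thm.~2.11]{AGM} is not used above. It shows that, under the assumptions of that work, every Lipschitz operator has a positive multiple in \(B^{\Lip}\). We prove it by standard mollification.

\begin{proposition}
Suppose that \(\kappa := \min\{\nm{b}_{\ell^2}, \sqrt{\dim(\cY)}\,\nm{b}_{\ell^\infty}\}\) is finite. Then every \(L\)-Lipschitz operator \(F \colon \cX \to \cY\) lies in \(W^{1,2}_{\mu,b}(\cX;\cY)\), and \(\nm{F}_W^2 \leq \nm{F}_{L^2}^2 + \kappa^2L^2\).
\end{proposition}

\begin{proof}
Let \(P_n\) be the orthogonal projection onto \(\cX_n := \spn\{\phi_1, \dots, \phi_n\}\), and let \(\rho_n\) be a smooth probability density on \(\cX_n\) supported in the ball of radius \(1/n\) about \(0\). Choose increasing finite-dimensional subspaces \(\cY_n \subset \cY\) with dense union. The nearest-point mapping \(Q_n\) onto \(\{Y \in \cY_n : \nm{Y}_{\cY} \leq n\}\) is \(1\)-Lipschitz and tends pointwise to the identity. Therefore
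\[
F_n(X) := \int_{\cX_n}Q_n(F(P_nX - Z))\,\rho_n(Z)\D Z
\]
defines an \(L\)-Lipschitz element of \(\cC(\cY)\), and
\[
\nm{F_n(X) - F(X)}_{\cY} \leq L(\nm{X - P_nX}_{\cX} + 1/n) + \nm{Q_n(F(X)) - F(X)}_{\cY} \to 0.
\]
The right-hand side is at most \(L(2\nm{X}_{\cX}+1) + \nm{F(0)}_{\cY}\), which is square integrable. Hence \(F_n \to F\) in \(L^2\).

At each point, the Fr\'echet derivative \(A\) of \(F_n\) has operator norm at most \(L\). So \(\sum_i b_i^2\nm{A\phi_i}_{\cY}^2\) is bounded both by \(\nm{b}_{\ell^2}^2L^2\) and by \(\nm{b}_{\ell^\infty}^2\nm{A}_{\mathrm{HS}}^2 \leq \nm{b}_{\ell^\infty}^2\dim(\cY)L^2\). Consequently, a subsequence of \((DF_n)\) converges weakly in \(L^2_\mu(\cX;\ell^2(\bbN;\cY))\) to some \(G\) of norm at most \(\kappa L\). The closure of the graph of \(D\) is a closed subspace and thus weakly closed. It therefore contains \((F,G)\), which proves the claim.
\end{proof}

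\end{document}
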